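# At High Confidence, Advice Is Usable Exactly When Its Value Can Be Sustained

Claude

*Autonomous unpublished manuscript*

## Abstract

When the observations that certify advice also train a fallback learner, the advice can lose its value before the certificate arrives. Anonymous (2026) bounded the optimal success probability, as the error level $\alpha$ vanishes, by an infimum of barrier-reaching probabilities. We determine the limit itself for every learner that ignores the order of its data, given finitely many queries and harmful worlds. It is the best probability of reaching a state from which a certifying set of queries can make the advice actionable infinitely often, almost surely. The proof rests on a Hewitt–Savage law for controlled sampling and needs no drift, dimension or specification assumption. The limit can be zero when the earlier bound is one. We also give a finite-confidence bound whose exponent is exact for additive scores. In the two-query ridge-logistic model, we find the distance to the limit up to constant factors. That power law is fragile: for almost every decision threshold and prior center, the distance is $\exp\{-(\log 1/\alpha)^{1/3+o(1)}\}$.

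## 1 Introduction

A decision maker who tests advice on fresh data will often train a fallback on the same data. The advice is worth deploying only if it has passed the test and still beats the fallback. Anonymous (2026) calls these two properties *certification* and *actionability*, and studies the largest probability $P_\alpha^\star$ of having both at error level $\alpha$.

The main theorem of that paper states that $\limsup_{\alpha\downarrow0}P_\alpha^\star\le Q^\star$, where $Q^\star$ is an infimum of reaching probabilities over "preservation barriers". Matching policies are given for two logistic models. The theorem does not say when its bound is attained or which barrier is best. The paper also leaves open how the speed of certification compares with the speed at which actionability is lost. We therefore ask:

*What is the exact high-confidence value of advice, and how quickly is it approached?*

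Our main result, Theorem 2, replaces the inequality by an identity for order-invariant learners. These include empirical risk minimizers, penalized likelihood estimators and Bayesian rules. Freeze the data of some queries and keep sampling the others. We show that the best chance of late actionability is then exactly zero or exactly one. The limit of $P_\alpha^\star$ is the optimal probability of reaching a state where this chance is one, for a set of queries that can also complete the certificate.

For the speed of convergence, we bound the certificate and the learner with a single supermartingale. Under the hypotheses of the earlier finite-confidence bound, this quadruples its stated exponent. For additive scores it gives the exact exponent. In the two-query ridge-logistic model we prove matching upper and lower bounds, and they show that a polynomial rate holds exactly when the learner's probability threshold is rational.

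**Paper organization.** Section 3 recalls the objective and the earlier bound. Section 4 gives the zero–one law, the exact limit, the finite-confidence bound and a ridge-logistic realization in any dimension. Section 5 determines the rates in the two-query model. Section 6 discusses scope. The appendices contain the proofs.

## 2 Closest Related Work

**Certification with a learning fallback.** The objective, preservation barriers and the two-query model are due to Anonymous (2026). We reuse three devices from that paper's two-query analysis: profiling the learner at its decision boundary, exposing the answers as independent streams, and reaching a barrier before certifying. That an experimenter must keep sampling queries that distinguish every alternative goes back to Chernoff (1959).

**Zero–one laws and multiparameter stopping.** With one query, our zero–one law follows from Hewitt & Savage (1955). Ayach et al. (2024) discuss extensions to other symmetries. With several queries, the event of interest depends on the policy and need not be symmetric. We work with value functions instead, as in stopping over partially ordered sets (Krengel & Sucheston, 1981; Mandelbaum & Vanderbei, 1981). Our variance step is a crude multi-stream form of an inequality of Dembo et al. (2001).

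**Repeated reachability.** Visiting a set infinitely often is the Büchi objective in verification, where strategies and supermartingale certificates have been studied (Kiefer et al., 2019; Abate et al., 2026). Deployment needs only one late visit. The two objectives have different values in general, and we show that order invariance makes them agree.

**Boundary crossing.** We use standard exponential supermartingales and changes of measure (Asmussen & Albrecher, 2010; Howard et al., 2020). Square-root corrections to large deviations originate with Bahadur & Ranga Rao (1960), and Buraczewski & Maślanka (2016) treat passage times. Javaheri (2007) studies the probability that a Bernoulli walk crosses a line. Our rates concern an optimum over adaptive allocations between two walks.

## 3 The Deployment Problem

We use the setting of Anonymous (2026). In each round a predictable, possibly randomized policy $\pi$ selects a query and observes an answer, and the learner moves to a state $U_t$. There is a beneficial world $e_+$ and a nonempty class $\mathcal H_-$ of harmful worlds. The event $A_t$ says that, in $e_+$, the advice beats the fallback $U_t$ by the required margin. It belongs to the history $\mathcal F_t$.

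A level-$\alpha$ certificate is a stopping time $\tau_C^\alpha$ with $P_e^\pi(\tau_C^\alpha<\infty)\le\alpha$ for all $\pi$ and all $e\in\mathcal H_-$. Success means stopping at a certified and actionable time. It is optimal to stop at the first such time, so the supremum over bounded stopping rules is

$$P_\alpha^\star=\sup_\pi P_+^\pi(\exists t\ge\tau_C^\alpha: A_t).$$

A barrier $B$ is a sequence of measurable sets of transcripts, chosen independently of $\alpha$ and $\pi$. Let $\tau_B$ be its hitting time. With $\tau$ ranging over bounded stopping times, put

$$Q(B)=\sup_\pi P_+^\pi(\tau_B<\infty),\qquad \varepsilon_\alpha(n)=\sup_\pi P_+^\pi(\tau_C^\alpha<n),\qquad r_B(n)=\sup_{\pi,\tau}P_+^\pi(A_\tau,\ n\le\tau<\tau_B).$$

Call $B$ admissible if $r_B(n)\to0$, and let $Q^\star$ be the infimum of $Q(B)$ over admissible barriers. Theorem 2 of Anonymous (2026) gives $P_\alpha^\star\le Q(B)+\varepsilon_\alpha(n)+r_B(n)$. If $\varepsilon_\alpha(n)\to0$ for each $n$, it concludes that

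$$\limsup_{\alpha\downarrow0}P_\alpha^\star\le Q^\star.\tag{1}$$

Throughout, $L=\log(1/\alpha)$, $\sigma$ is the logistic function, and $\mathrm{kl}$ is Bernoulli relative entropy. Constants in $\asymp$, $\lesssim$ and $O(\cdot)$ depend on the protocol but not on $\alpha$, which is taken sufficiently small.

## 4 Sustainable States Determine High-Confidence Success

### 4.1 The barrier infimum in an arbitrary protocol

We first identify the right side of (1).

**Proposition 1 (The ceiling is also a floor).** *In every protocol,*

$$Q^\star=\lim_{n\to\infty}R_n,\qquad R_n=\sup_\pi P_+^\pi(\exists t\ge n:A_t).$$

*Suppose that $\sup_\pi P_+^\pi(\tau_C^\alpha>n)\to0$ as $n\to\infty$, for each $\alpha$. Then $P_\alpha^\star\ge Q^\star$ for every $\alpha$. Under the hypothesis of (1), it follows that $P_\alpha^\star\to Q^\star$.*

The extra condition says that every policy eventually certifies. It fails when some query can be repeated without testing a harmful world. Moreover, the barriers in the proof merely postpone the actionable set, and they do not describe which states preserve the advice's value. We now address both points.

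### 4.2 Order-invariant learners and a controlled zero–one law

**Definition 1 (Order-invariant protocol).** There are $k<\infty$ queries. In world $e$, query $i$ returns a fresh independent draw from a law $P_{e,i}$ on an arbitrary measurable space. The data state $\Xi_t$ consists of the $k$ lists of answers received so far, of lengths $N_1(t),\dots,N_k(t)$. The protocol is *order-invariant* if $A_t=\{\Xi_t\in A\}$ for a measurable set $A$ that is invariant under permutations within each list.

A held-out query is one whose list $A$ ignores. The certificate may depend on the order of the data.

Fix a nonempty $J\subseteq[k]$ and lists $x$ for the queries outside $J$. Start from $x$, with empty lists on $J$, and use only queries in $J$. Define

$$v_{J,n}(x)=\sup_\pi P_+^\pi\Big(\exists t:\ \Xi_t\in A,\ \min_{j\in J}N_j(t)\ge n\Big),\qquad v_J(x)=\lim_{n\to\infty}v_{J,n}(x).$$

For a data state $\xi$, write $\xi_{-J}$ for its lists outside $J$.

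**Theorem 1 (Controlled zero–one law).** *In an order-invariant protocol, $v_J(x)\in\{0,1\}$ for all $J$ and $x$. There is also a policy $\pi_J$, using only queries in $J$, with the following property. If any policy is stopped at a state $\xi$ with $v_J(\xi_{-J})=1$ and continued by $\pi_J$, then $P_+$-almost surely $A_t$ occurs infinitely often and every query in $J$ is used infinitely often.*

A policy that must collect $n$ answers to each query in $J$ may as well collect them first. Its value is then a symmetric function of many observations, so a few early observations have almost no influence. A failed attempt therefore does not reduce the limiting value, and the policy can try again.

**Definition 2 (Sustainable states).** For a family $\mathcal J$ of nonempty subsets of $[k]$, let

$$B^{\mathcal J}=\{\xi:\ v_J(\xi_{-J})=1\text{ for some }J\in\mathcal J\}.$$

The next lemma shows that these states account for essentially all late actionability.

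**Lemma 1 (Separation of scales).** *In an order-invariant protocol, for every $\epsilon>0$ there is an $M$ such that, under every policy, the following holds with $P_+$-probability at least $1-\epsilon$. At each time $t$ with $\Xi_t\in A$, there is a set $J\subseteq[k]$ such that $N_i(t)<M$ for all $i\notin J$, and either $J=\emptyset$ or $v_J((\Xi_t)_{-J})=1$.*

### 4.3 The exact high-confidence limit

The certificate affects the limit only through the sets of queries that can complete it. We express this by two conditions on $\mathcal J$.

**(C1)** For every $J\subseteq[k]$ outside $\mathcal J$ and every $M$,
$$\lim_{\alpha\downarrow0}\ \sup_\pi P_+^\pi\big(\tau_C^\alpha<\infty,\ N_i(\tau_C^\alpha)<M\text{ for all }i\notin J\big)=0.$$

**(C2)** For every $\alpha$ and $\pi$, certification occurs $P_+^\pi$-almost surely on the event that all queries of some $J\in\mathcal J$ are used infinitely often.

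Let $\mathcal J_0$ be the family of all nonempty subsets. For $\mathcal J_0$, condition (C1) is equivalent to the hypothesis $\varepsilon_\alpha(n)\to0$ of (1).

**Theorem 2 (Exact preservation value).** *Consider any order-invariant protocol.*

*(a) The barrier $B^{\mathcal J_0}$ is admissible and attains the infimum in (1):*
$$Q(B^{\mathcal J_0})=Q^\star=\sup_\pi P_+^\pi(A_t\text{ infinitely often}).$$

*(b) Under (C1), $\limsup_{\alpha\downarrow0}P_\alpha^\star\le Q(B^{\mathcal J})\le Q^\star$.*

*(c) Under (C2), $P_\alpha^\star\ge Q(B^{\mathcal J})$ for every $\alpha$. This lower bound is approached by query policies that do not depend on $\alpha$.*

*Under both conditions,*

$$\boxed{\ \lim_{\alpha\downarrow0}P_\alpha^\star=Q(B^{\mathcal J}).\ }$$

The right family can be read off from the worlds. Call $J$ *separating* if every $e\in\mathcal H_-$ has $P_{e,j}\ne P_{+,j}$ for some $j\in J$. Let $B^{\rm sep}$ be the barrier of the separating sets.

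**Corollary 1 (Optimum over certificates).** *In an order-invariant protocol, suppose $P_{+,i}\ll P_{e,i}$ for all $i$ and $e$. Every family of level-$\alpha$ certificates satisfies $\limsup_{\alpha\downarrow0}P_\alpha^\star\le Q(B^{\rm sep})$. If $\mathcal H_-$ is finite, let $\Lambda_t^e$ be the likelihood ratio of $e_+$ to $e$. Then $\inf\{t:\min_e\Lambda_t^e\ge1/\alpha\}$ is a level-$\alpha$ certificate, and for it $P_\alpha^\star\to Q(B^{\rm sep})$.*

Section 5.1 gives an example with $Q(B^{\rm sep})=0$ and $Q^\star=1$. Appendix A.5 shows that neither order invariance nor finiteness of the query set can be dropped from Theorem 2.

### 4.4 A finite-confidence bound with the exact additive exponent

The earlier finite-confidence bound charges the fastest possible certificate and the slowest learner separately. They can be charged jointly. Part (a) below holds for arbitrary protocols.

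**Theorem 3 (Joint exponent).** *(a) Let $(\ell_t,Z_t)$ be adapted. Suppose that $\sum_{s\le\tau_C^\alpha}\ell_s\ge L$ whenever $\tau_C^\alpha<\infty$, and that $\sum_{s\le t}Z_s\le C_0$ on $A_t\cap\{\tau_B>t\}$. Let $\gamma,\theta\ge0$ satisfy, under every policy and on $\{\tau_B\ge t\}$,*

$$\mathbb E_+^\pi[e^{\gamma\ell_t-\theta Z_t}\mid\mathcal F_{t-1}]\le1,\qquad \mathbb E_+^\pi[e^{-\theta Z_t}\mid\mathcal F_{t-1}]\le1.\tag{2}$$

*Then $P_\alpha^\star\le Q(B)+e^{\theta C_0}\alpha^\gamma$ for every $\alpha$.*

*(b) Suppose there are finitely many queries with i.i.d. answers, and $(\ell_t,Z_t)$ is a bounded function of the current query and answer. Let $\tau_C^\alpha=\inf\{t:\sum_{s\le t}\ell_s\ge L\}$ and $A_t=\{\sum_{s\le t}Z_s\le C_0\}$. In $e_+$, assume that $Z$ has positive mean under every query, and that each of $\{\ell>0\}$ and $\{Z<0\}$ has positive probability under some query. Then there is a largest $\gamma$ for which (2) holds with $B=\emptyset$ and some $\theta$. For this $\gamma$, $P_\alpha^\star=\alpha^{\gamma+o(1)}$.*

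Equation 14 of Anonymous (2026) assumes that the log-certificate is at most $\bar\ell t$ at time $t$. Its stated exponent is $\mu^2/(8\varsigma^2\bar\ell)$ when the net learner increments have conditional mean at least $\mu>0$ and sub-Gaussian proxy $\varsigma^2$. Under the same assumptions, (2) holds with $\ell_t=\bar\ell$, $\theta=\mu/\varsigma^2$ and $\gamma=\mu^2/(2\varsigma^2\bar\ell)$.

### 4.5 Ridge-logistic realization in any dimension

Let query $i$ have an arbitrary feature vector $x_i$ and, in $e_+$, labels $\mathrm{Ber}(\sigma(x_i^\top w^*))$. If state $\xi$ contains $K_i$ ones among $N_i$ answers to query $i$, the fallback $\hat w(\xi)$ minimizes

$$F_\xi(w)=\frac\lambda2\|w-w_0\|^2+\sum_i\Big\{N_i\log(1+e^{x_i^\top w})-K_i\,x_i^\top w\Big\},\qquad\lambda>0.$$

Advice is actionable when $\hat w$ lies in a Borel set $\mathcal D$. Let $w^J(\xi)$ minimize $F_\xi$ subject to $x_j^\top w=x_j^\top w^*$ for all $j\in J$. This point depends only on $\xi_{-J}$.

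**Proposition 2 (Explicit barrier).** *If none of the countably many points $w^J(\xi)$ lies on $\partial\mathcal D$, then*

$$B^{\mathcal J}=\{\xi:\ w^J(\xi)\in\mathcal D\text{ for some }J\in\mathcal J\}.$$

Thus finitely many convex programs decide whether a state is sustainable. For half-spaces $\mathcal D=\{w:a^\top w\le u\}$, the hypothesis excludes only countably many $u$.

## 5 Exact Rates in the Two-Query Ridge-Logistic Learner

### 5.1 The model and its limit

The model of Anonymous (2026) has queries $x_E=(1,0)$ and $x_S=(c,\sqrt{1-c^2})$ with $0<c<1$, and prior center $w_0=(-b,0)$ with $b>0$. The label probabilities are $p_E=\sigma(\delta_E)$ and $p_S=\sigma(\delta_S)$, where $\delta_E,\delta_S>0$. In the harmful world both logits change sign.

Let $K_i(n)$ count the ones among the first $n$ answers to query $i$, and put $D_i(n)=2K_i(n)-n$. Certification occurs when $\delta_ED_E+\delta_SD_S$ first reaches $L$.

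We let advice be actionable when $\hat w_1\le u$, for a threshold $u<\delta_E$. The original model has $u=0$. Define

$$\chi=\frac{\lambda c}{1-c^2},\qquad p_u=\sigma(u),\qquad C=\lambda(u+b)-\chi(\delta_S-cu),$$

$$X_n=K_E(n)-p_un-C,\qquad \zeta(x)=\delta_S-x/\chi.$$

After $n$ answers to $E$ and $m$ answers to $S$, advice is actionable exactly when

$$K_S(m)\le m\,\sigma(\zeta(X_n))+\frac\chi c\big(\zeta(X_n)-cu\big).\tag{3}$$

Appendix D.1 proves (3). It also shows that $v_{\{S\}}=1$ exactly when $X_n\le0$, and that $v_{\{E\}}=v_{\{E,S\}}=0$. Theorem 2 and Corollary 1 therefore give

$$\lim_{\alpha\downarrow0}P_\alpha^\star=Q^\star=\psi,\qquad \psi=P_+(\exists n\ge0:X_n\le0).$$

For $C\ge0$ this is one. For $u=0$ and $C<0$ it is $\rho^d$, where $\rho=e^{-\delta_E}$ and $d=\lceil-2C\rceil$. At $u=0$ these are the values in Theorem 3 of Anonymous (2026).

**The earlier ceiling can be vacuous.** Take $C\ge0$ and add a harmful world in which only the $E$ logit changes sign. The bound (1) still equals one. Every separating set now contains $E$, so $B^{\rm sep}=\emptyset$. By Corollary 1, $P_\alpha^\star\to0$ for every valid certificate.

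In the rest of this section we keep the original harmful world and assume $C<0$.

### 5.2 The exact order at zero threshold

Let $u=0$. One step short of the barrier, the relevant $S$ logit is

$$z_*=\frac{\lambda b+(d-1)/2}{\chi}\in(0,\delta_S).$$

Put $q=\sigma(z_*)$ and $H=\mathrm{kl}(q,p_S)$. Let $\tilde p\in(0,q)$ be the solution of $\mathrm{kl}(q,\tilde p)=H$.

**Theorem 4 (Sharp remainder).** *For $u=0$ and $C<0$,*

$$P_\alpha^\star-\rho^d\asymp\begin{cases}\alpha^\gamma/\sqrt{\log(1/\alpha)},\quad \gamma=\dfrac{H}{(2q-1)\delta_S},&\text{if }H<(2q-1)z_*,\\[3mm] \alpha^\gamma,\quad \gamma=\dfrac{\log((1-\tilde p)/\tilde p)}{\delta_S},&\text{if }H\ge(2q-1)z_*.\end{cases}$$

*In both cases $0<\gamma<1$.*

In the first case, the dominant paths certify while the learner is near its decision boundary. In the second, they can certify first and return to the boundary later. Anonymous (2026) gives an upper bound with an unspecified positive exponent. Table 1 shows how small the true exponent can be.

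**Table 1.** Exponents for $p_E=0.7$, $b=0.5$, $\lambda=1$ and $\delta_S=c\delta_E+\sqrt{1-c^2}\,\mathrm{logit}(0.6)$, the examples of Anonymous (2026). All three fall in the first case.

| $c$ | $d$ | Limit $\rho^d$ | Exponent $\gamma$ |
|---|---|---|---|
| 0.65 | 1 | 0.429 | $0.105$ |
| 0.67 | 2 | 0.184 | $6.6\times10^{-4}$ |
| 0.75 | 3 | 0.079 | $2.3\times10^{-4}$ |

### 5.3 Moving the threshold destroys the power law

At $u=0$, a walk that misses the barrier misses it by a fixed amount. For general $u$, the smallest positive element of the lattice containing $X_n$ is

$$\phi_n=1-\mathrm{frac}(p_un+C)\in(0,1].$$

Reaching this near miss has logarithmic cost of order $n$. Closing the gap by a fluctuation in about $L$ answers to $S$ has cost of order $L\phi_n^2$. The best tradeoff determines the rate.

**Theorem 5 (Remainder at every threshold).** *For every $u<\delta_E$ with $C<0$,*

$$\log\frac1{P_\alpha^\star-\psi}\asymp\Phi(L),\qquad \Phi(L)=\min_{n\ge0}\{n+L\phi_n^2\}.$$

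**Corollary 2 (Arithmetic dichotomy).** *Fix $c,\lambda,\delta_E,\delta_S$, and consider pairs $(u,b)$ with $u<\delta_E$ and $C<0$.*

*(a) $P_\alpha^\star-\psi=O(\alpha^\eta)$ for some $\eta>0$ if and only if $p_u$ is rational.*

*(b) For Lebesgue-almost every $(u,b)$, $\ P_\alpha^\star-\psi=\exp\{-L^{1/3+o(1)}\}$.*

*(c) Let $p_u$ be irrational, and let $\omega(\alpha)>0$ tend to zero. For a residual set of $b$, $\ \limsup_{\alpha\downarrow0}(P_\alpha^\star-\psi)/\omega(\alpha)=\infty$.*

By part (c), no universal convergence rate can be added to Theorem 2.

## 6 Discussion

For order-invariant learners, the high-confidence value has two ingredients. The harmful worlds decide which sets of queries can certify. The learner decides from which states those queries can sustain actionability. The earlier ceiling sees only the second ingredient, which explains both when it is exact and how it can fail. Section 5 shows that the limit can be approached very slowly, so it should be used cautiously at ordinary confidence levels.

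Theorem 2 does not cover order-dependent learners such as stochastic gradient descent, for which we have only Proposition 1 and Theorem 3(a). For infinite harmful classes, attaining the limit requires a certificate satisfying (C2). The value $Q(B^{\mathcal J})$ is an optimal reaching probability and need not have a closed form. As in the original objective, policies may be tuned to $e_+$. Sharp ridge-logistic rates with three or more queries remain open.

## AI Use Statement

This paper was produced by an AI system. Its proofs have not been checked by a proof assistant.

## Reproducibility Statement

All results are proved below. Table 1 evaluates the formula of Theorem 4, and no simulation is used.

## A Proofs for the Exact Limit

Unless marked otherwise, probabilities refer to $e_+$. We repeatedly use Ville's inequality: a nonnegative supermartingale $M$ satisfies $P(\exists t:M_t\ge a)\le\mathbb EM_0/a$.

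In an order-invariant protocol, we draw the answers in advance as $k$ independent i.i.d. streams, together with an independent seed for the policy. Let $\Xi(\mathbf n)$ consist of the first $n_i$ entries of each stream $i$. Under every policy, $\Xi_t=\Xi(\mathbf N(t))$.

### A.1 The barrier infimum

*Proof of Proposition 1.* Let $B$ be admissible and $T\ge n$. Let $\tau$ be the first actionable time in $[n,T]$, or $T$ if there is none. Splitting on $\{\tau_B\le\tau\}$ gives $P^\pi(A_\tau)\le Q(B)+r_B(n)$. Hence $R_n\le Q(B)+r_B(n)$, and $\lim_nR_n\le Q^\star$.

Conversely, take the barrier that is empty before time $n$ and is the actionable set from time $n$ on. It has $r_B(n)=0$ and $Q(B)=R_n$, so $Q^\star\le R_n$. These barriers use only the learner state. Restricting barriers to learner-consumed data, as Anonymous (2026) does, therefore gives the same infimum.

Finally, certification by time $n$ and actionability at some $t\ge n$ together imply success. Thus $P_\alpha^\star\ge R_n-\sup_\pi P^\pi(\tau_C^\alpha>n)$. Let $n\to\infty$. ∎

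### A.2 The zero–one law

*Proof of Theorem 1.* Fix $J$. Let $A^n$ be the set of states in $A$ with at least $n$ answers to every query in $J$. Let $\Pi_jf(\xi)$ be the expectation of $f$ after a fresh answer is appended to list $j$. The operators $\Pi_j$ commute. Define

$$h_{n,0}=\mathbf 1_{A^n},\qquad h_{n,T+1}=\max\Big\{\mathbf 1_{A^n},\ \max_{j\in J}\Pi_jh_{n,T}\Big\},\qquad h_n=\sup_Th_{n,T}.$$

By backward induction, $h_{n,T}$ is the optimal probability of visiting $A^n$ within $T$ steps using queries in $J$, and a measurable policy attains it. All these functions are measurable and symmetric within each list.

Monotone convergence and induction on $T$ show that $h_n$ is the least measurable function satisfying

$$h\ge\mathbf 1_{A^n},\qquad h\ge\Pi_jh\quad(j\in J).\tag{4}$$

Also, $h_n$ is nonincreasing in $n$, and $h_n(x,\emptyset)=v_{J,n}(x)$.

*Step 1: mandatory samples can be taken first.* Write $|\xi_j|$ for the length of list $j$, and let

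$$\bar h(\xi)=\Big(\prod_{j\in J}\Pi_j^{(n-|\xi_j|)^+}h_n\Big)(\xi).$$

By (4), $\bar h\le h_n$. On $A^n$ we have $\bar h=1$. If $|\xi_j|<n$, then $\Pi_j\bar h(\xi)=\bar h(\xi)$. If $|\xi_j|\ge n$, commutation and $\Pi_jh_n\le h_n$ give $\Pi_j\bar h(\xi)\le\bar h(\xi)$. So $\bar h$ satisfies (4), and minimality gives $\bar h=h_n$.

*Step 2: early answers do not affect the limit.* Fix $x$. For $\mathbf m\in\mathbb N_0^J$, let $\xi(\mathbf m)$ consist of $x$ and the first $m_j$ entries of each stream $j\in J$. Put $m=\max\{1,\max_jm_j\}$. For $n\ge m$, let $f=h_n(\xi(n,\dots,n))$. Step 1 gives

$$h_n(\xi(\mathbf m))=\mathbb E[f\mid\xi(\mathbf m)],\qquad \mathbb Ef=v_{J,n}(x).$$

The arguments of $f$ contain $\lfloor n/m\rfloor$ disjoint blocks, each with $m_j$ entries from stream $j$. Let $f_l$ be the conditional expectation of $f-\mathbb Ef$ given block $l$. The $f_l$ are independent and centered. By symmetry, each has the variance of $h_n(\xi(\mathbf m))$. Since $\mathbb E[(f-\mathbb Ef)f_l]=\mathbb Ef_l^2$,

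$$0\le\mathbb E\Big(f-\mathbb Ef-\sum_lf_l\Big)^2=\operatorname{Var}f-\lfloor n/m\rfloor\operatorname{Var}h_n(\xi(\mathbf m)).$$

As $0\le f\le1$, the last variance tends to zero with $n$. Hence, almost surely,

$$h_n(\xi(\mathbf m))\downarrow v_J(x)\quad\text{as }n\to\infty,\text{ simultaneously for all }\mathbf m.\tag{5}$$

*Step 3: repeated attempts.* Suppose $v=v_J(x)>0$. Proceed in stages $n=1,2,\dots$. In stage $n$, from the current state $\xi$, choose the least $T\ge1$ with $h_{n,T}(\xi)\ge v/2$ and run the optimal $T$-step policy. By (5), such a $T$ almost surely exists at every stage.

Given the past, stage $n$ visits $A^n$ with probability at least $v/2$. So the probability that all stages after a given one fail is zero, and infinitely many stages succeed. Because the sets $A^n$ decrease, $v_{J,n}(x)=1$ for every $n$. Thus $v=1$.

Let $\pi_J$ be this staged policy with threshold $1/2$. The streams outside $J$ are independent of those in $J$. By (5) and Fubini's theorem, almost surely $h_n(\Xi(\mathbf n))\ge v_J(\Xi(\mathbf n)_{-J})$ for all $n$ and all $\mathbf n\in\mathbb N_0^k$. Every reached state has the form $\Xi(\mathbf n)$, and $\pi_J$ leaves the lists outside $J$ unchanged. The same argument therefore applies after any stopping time at which $v_J=1$. Visits to $A^n$ for unbounded $n$ give both conclusions. ∎

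### A.3 Separation of scales

*Proof of Lemma 1.* We choose integers $1=m_0<m_1<\dots<m_{k+1}$ recursively. Suppose $m_l$ has been chosen.

Take a nonempty $J$ and counts $n_i<m_l$ for $i\notin J$. Let $X$ consist of the corresponding prefixes of the streams outside $J$. For a candidate value $m$, consider the event

$$v_J(X)=0\quad\text{and}\quad (X,(\Xi_t)_J)\in A^m\text{ for some }t,\tag{6}$$

where $A^m$ and $h_m$ are as in Appendix A.2 for this $J$.

Condition on the seed and on the entire streams outside $J$. By (4), $h_m(X,(\Xi_t)_J)$ is then a nonnegative supermartingale, which stays constant during queries outside $J$. By Ville's inequality, the probability of (6) is at most

$$\mathbb E\big[v_{J,m}(X)\,\mathbf 1\{v_J(X)=0\}\big].$$

This bound does not depend on the policy, and it tends to zero as $m\to\infty$ by dominated convergence. There are finitely many choices of $J$ and $(n_i)$. Choose $m_{l+1}>m_l$ so that, with $m=m_{l+1}$, their bounds sum to at most $\epsilon/(k+1)$.

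Put $M=m_{k+1}$. With probability at least $1-\epsilon$, none of these events occurs for any $l=0,\dots,k$.

On that event, suppose $\Xi_t\in A$. There are $k$ counts and $k+1$ intervals $[m_l,m_{l+1})$, so one interval contains no count. For that $l$, let $J=\{j:N_j(t)\ge m_{l+1}\}$. The other counts are below $m_l<M$. If $J$ is nonempty, the failure of (6) gives $v_J((\Xi_t)_{-J})\ne0$. By Theorem 1, this value is one. ∎

### A.4 Converse and achievability

*Proof of Theorem 2.* Follow any policy until it hits $B^{\mathcal J}$. Then switch to $\pi_J$ for the first $J\in\mathcal J$ that witnesses the hit. On the hitting event, Theorem 1 gives infinitely many actionable times and infinitely many uses of every query in $J$. Under (C2), certification also occurs, at every level $\alpha$. Taking the supremum over the initial policy proves (c).

Applied to $\mathcal J_0$, the same construction and Proposition 1 give

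$$Q(B^{\mathcal J_0})\le\sup_\pi P^\pi(A_t\text{ infinitely often})\le\lim_nR_n=Q^\star.$$

In Lemma 1, the case $J=\emptyset$ forces $t<kM$. Hence $r_{B^{\mathcal J_0}}(kM)\le\epsilon$. So this barrier is admissible and $Q^\star\le Q(B^{\mathcal J_0})$. This proves (a).

For (b), consider a success at time $t$ on the good event of Lemma 1, and take the set $J$ given there. If $J\in\mathcal J$, then $\Xi_t\in B^{\mathcal J}$. Otherwise, since $\tau_C^\alpha\le t$, the event in (C1) occurs for $J$ and $M$. There are at most $2^k$ such sets, so

$$P_\alpha^\star\le Q(B^{\mathcal J})+\epsilon+o(1)\qquad(\alpha\downarrow0).$$

Let $\epsilon\downarrow0$. The second inequality in (b) follows from $B^{\mathcal J}\subseteq B^{\mathcal J_0}$. ∎

*Proof of Corollary 1.* Let $\Lambda^{e,i}(n)$ be the likelihood ratio of the first $n$ entries of stream $i$, so that $\Lambda_t^e=\prod_i\Lambda^{e,i}(N_i(t))$.

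If $J$ is not separating, choose a harmful $e$ that agrees with $e_+$ on $J$. Put

$$W=\prod_{i\notin J}\max_{n<M}\Lambda^{e,i}(n).$$

This variable does not depend on the policy, and $\mathbb E_eW\le M^k$. Let $G$ be the event in (C1). Then $P_e^\pi(G)\le\alpha$, and for every $a>0$,

$$P_+^\pi(G)=\mathbb E_e^\pi[\Lambda^e_{\tau_C^\alpha};G]\le a\alpha+\mathbb E_e[W;W>a].$$

Let $\alpha\downarrow0$ and then $a\to\infty$. This proves (C1) for the separating sets.

The stated certificate is valid by Ville's inequality in each harmful world. Under $e_+$, the strong law gives $\log\Lambda^{e,i}(n)\to\infty$ when $P_{e,i}\ne P_{+,i}$. Otherwise this sequence is identically zero. In either case it is almost surely bounded below. So if all queries of a separating set are used infinitely often, $\Lambda_t^e\to\infty$ for each of the finitely many $e$. This is (C2). Apply Theorem 2. ∎

### A.5 Both structural assumptions are needed

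Let every query return $\mathrm{Ber}(p)$ in $e_+$ and $\mathrm{Ber}(1-p)$ in the harmful world, with $1/2<p<1$. Use the likelihood-ratio certificate.

*Order dependence.* There are two queries. Advice is actionable only in the round when query 2 is first asked, and only if that answer is one.

*Infinitely many queries.* The queries are $0,1,2,\dots$. Advice is actionable exactly when, for some $i\ge1$, the data consist of $i$ answers to query 0 and a single answer, equal to one, to query $i$.

In both examples, actionability requires one particular answer to be one, and that answer can be postponed until certification. Hence $P_\alpha^\star=Q^\star=p$. Yet advice is actionable at most once on every path, so no state is sustainable.

## B Proof of the Joint Exponent Bound

*Proof of Theorem 3.* (a) By (2), the process

$$\exp\Big\{\gamma\sum_{s\le t\wedge\tau_C^\alpha}\ell_s-\theta\sum_{s\le t}Z_s\Big\},$$

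stopped at $\tau_B$, is a supermartingale starting at one. At a success before $\tau_B$ it is at least $e^{\gamma L-\theta C_0}$. Ville's inequality bounds the probability of such a success by $e^{\theta C_0}\alpha^\gamma$. All other successes hit $B$.

(b) Let $\Psi_i(\gamma,\theta)=\log\mathbb E_ie^{\gamma\ell-\theta Z}$, where $\mathbb E_i$ refers to one answer to query $i$. Maximize $\gamma$ over $(\gamma,\theta)\in\mathbb R^2$, subject to $\Psi_i(\gamma,\theta)\le0$ and $\Psi_i(0,\theta)\le0$ for all $i$.

Since $Z$ has positive mean and can be negative, the second family of constraints confines $\theta$ to a compact subinterval of $[0,\infty)$. Since $\ell$ can be positive, the first family then bounds $\gamma$ above. The point $(0,\theta)$ is strictly feasible for small $\theta>0$. So this smooth convex program has a maximizer $(\gamma,\theta)$ with $\gamma>0$. Part (a) gives $P_\alpha^\star\lesssim\alpha^\gamma$.

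By strict feasibility, the Karush–Kuhn–Tucker conditions hold. They provide multipliers $a_i,b_i\ge0$, vanishing on inactive constraints, such that

$$\sum_ia_i\mathbb E_i'\ell=1,\qquad \sum_ia_i\mathbb E_i'Z+\sum_ib_i\mathbb E_i''Z=0.$$

Here $\mathbb E_i'$ and $\mathbb E_i''$ use the densities $e^{\gamma\ell-\theta Z}$ and $e^{-\theta Z}$. Each is a probability density whenever its multiplier is positive.

Fix $\epsilon>0$ and use a deterministic schedule of four blocks. Block 1 asks each query $i$ exactly $\lfloor a_iL\rfloor$ times, and block 3 asks it $\lfloor b_iL\rfloor$ times. Under the tilted laws for these blocks, the law of large numbers gives

$$\Big|\sum_{\text{block }1}\ell-L\Big|\le\epsilon L,\qquad\Big|\sum_{\text{blocks }1,3}Z\Big|\le\epsilon L$$

with probability tending to one. On this event, the density of the true law with respect to the tilted law is at least $e^{-\gamma L-(\gamma+\theta)\epsilon L}$.

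Choose $\eta>0$ so that $\{\ell\ge\eta\}$ and $\{Z\le-\eta\}$ each have positive probability under some query. In block 2, require $\lceil\epsilon L/\eta\rceil$ consecutive answers of the first kind, which completes certification. The sum of $Z$ after block 3 is then $O(\epsilon L)$. In block 4, require $O(\epsilon L)$ answers of the second kind, which ensures actionability. These requirements cost a factor $e^{-O(\epsilon L)}$. Hence $P_\alpha^\star\ge\alpha^{\gamma+O(\epsilon)}$ for small $\alpha$, and $\epsilon$ is arbitrary. ∎

## C The Ridge-Logistic Barrier

*Proof of Proposition 2.* Fix $J$ and the data outside $J$. Consider any sequence of states with $N_j\to\infty$ and $K_j/N_j\to\sigma(x_j^\top w^*)$ for all $j\in J$. We show that $\hat w\to w^J$, however unbalanced the counts are.

Let $F_0$ be the ridge term plus the losses outside $J$, and put $y=\hat w-w^J$. Pass to a subsequence along which $x_j^\top y\to e_j\in[-\infty,\infty]$ for all $j\in J$. Let $J'=\{j\in J:e_j=0\}$, and let $y'$ be the orthogonal projection of $y$ onto $\{x_j:j\in J'\}^\perp$. Then $y-y'\to0$. The inner product of the stationarity equation with $y'$ reads

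$$\nabla F_0(\hat w)^\top y'+\sum_{j\in J\setminus J'}N_j\Big(\sigma(x_j^\top\hat w)-\frac{K_j}{N_j}\Big)x_j^\top y'=0.$$

The losses outside $J$ have bounded gradients, so $\nabla F_0(\hat w)=\lambda y'+O(1)$. The first term is therefore bounded below. In each summand, the last two factors eventually have the sign of $e_j$ and stay away from zero. So each summand tends to $+\infty$. It follows that $J'=J$ and $\nabla F_0(\hat w)^\top y'=0$.

The constrained optimality of $w^J$ gives $\nabla F_0(w^J)^\top y'=0$. Since $F_0$ is strongly convex with Lipschitz gradient,

$$\lambda\|y\|^2\le\big(\nabla F_0(\hat w)-\nabla F_0(w^J)\big)^\top(y-y')\lesssim\|y\|\,\|y-y'\|.$$

Hence $y\to0$. This applies within every subsequence, so $\hat w\to w^J$.

Now use the strong law and $w^J\notin\partial\mathcal D$. Almost surely, for all count vectors with $\min_{j\in J}N_j$ large enough, $\hat w\in\mathcal D$ if and only if $w^J\in\mathcal D$. Thus $v_J=\mathbf 1\{w^J\in\mathcal D\}$. ∎

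## D Exact Two-Query Analysis

### D.1 Learner boundary

Fix $w_1=u$ and minimize over $w_2$. The resulting logit $z=x_S^\top w$ solves

$$K_S(m)=m\sigma(z)+\frac\chi c(z-cu).\tag{7}$$

The derivative of the profiled objective at $w_1=u$ is

$$\lambda(u+b)+np_u-K_E(n)+c\big(m\sigma(z)-K_S(m)\big)=\chi(\delta_S-z)-X_n.$$

By strict convexity, $\hat w_1\le u$ exactly when this is nonnegative, that is, when $z\le\zeta(X_n)$. The right side of (7) increases in $z$, which gives (3).

Freeze the $E$ data. If $X_n\le0$, the slope in (3) is at least $p_S$. Since $\liminf_m(K_S(m)-p_Sm)=-\infty$ almost surely, (3) holds infinitely often. If $X_n>0$, the slope is below $p_S$, and (3) eventually fails. This identifies $v_{\{S\}}$.

Next, $X_n\to\infty$ because $p_u<p_E$. So the slope in (3) tends to zero and the intercept tends to $-\infty$. Inequality (3) thus fails for large $n$ when $m$ is fixed, and also when $n$ and $m$ are both large. Hence $v_{\{E\}}=v_{\{E,S\}}=0$.

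Let $\mathcal E$ be the event that the full $E$ stream has $X_n\le0$ for some $n$, so that $P(\mathcal E)=\psi$. The *baseline policy* asks $E$ until $X_n\le0$ and then asks $S$ forever. It succeeds almost surely on $\mathcal E$, even if finitely many $S$ queries are inserted earlier. Conversely,

$$P_\alpha^\star-\psi\le\sup_\pi P^\pi(\text{success},\ \mathcal E^c).\tag{8}$$

### D.2 Certifying and returning along one stream

Use the notation of Theorem 4. Set $\beta=1/2$ in its first case and $\beta=0$ in its second, and put $g=\gamma\delta_S$.

In the first case, $0<g<z_*<\delta_S$. In the second, the identities $\mathrm{kl}(q,1-q)=(2q-1)z_*$ and $\mathrm{kl}(q,1-p_S)=H+(2q-1)\delta_S$ give $1-p_S<\tilde p\le1-q$. So $0<\gamma<1$ in both cases.

Let $W_m=K_S(m)-qm$. For an integer $a\ge0$, let $T_a=\inf\{m:D_S(m)=a\}$ and

$$R(a,y)=P(\exists m\ge T_a:W_m\le y).$$

**Lemma 2.** *Uniformly in $a\ge0$ and $y\in\mathbb R$, $\ R(a,y)\lesssim e^{-ga+\theta y}(1+a)^{-\beta}$ for some constant $\theta>0$. For fixed $y$ and large $a$, $\ R(a,y)\gtrsim e^{-ga}a^{-\beta}$.*

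*Proof.* Put $\eta=\delta_S-\mathrm{logit}(\tilde p)>0$. The one-step log-likelihood ratio of $\mathrm{Ber}(\tilde p)$ to $\mathrm{Ber}(p_S)$ is affine in the label $Y$, with slope $-\eta$. It vanishes at $Y=q$ by the definition of $\tilde p$. Hence $e^{-\eta W_m}$ is a martingale. The walk $W$ has positive drift and steps of size at most one. Optional stopping and the strong Markov property give

$$R(a,y)\asymp\mathbb E\,e^{-\eta(W_{T_a}-y)^+},$$

with ratio between $e^{-\eta}$ and $1$.

In the first case, let $p'=q$ and $\theta=2g+\delta_S-z_*$. In the second, let $p'=1-\tilde p$ and $\theta=\eta$. In both cases $p'\ge q>1/2$, and the one-step likelihood ratio of $\mathrm{Ber}(p_S)$ to $\mathrm{Ber}(p')$ is

$$\exp\{-g(2Y-1)+\theta(Y-q)\}.$$

In the first case, this follows by comparing slopes and values at $Y=q$. In the second, factor the ratio through $\mathrm{Ber}(\tilde p)$.

Write $\mathbb E'$ for expectation under bias $p'$. Since $T_a$ is finite under both laws,

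$$R(a,y)\asymp e^{-ga+\theta y}\,\mathbb E'f(W_{T_a}-y),\qquad f(x)=e^{\theta x-\eta x^+}.$$

We have $W_{T_a}=(a-(2q-1)T_a)/2$. Under bias $p'$, the time $T_a$ is a sum of $a$ independent copies of $T_1$. That variable takes every odd positive value, has finite variance, and has mean $1/(2p'-1)$. So $W_{T_a}$ is a sum of $a$ i.i.d. lattice variables with maximal span $2q-1$, finite positive variance and nonnegative mean. In the first case the mean is zero.

In the second case, $f\le1$ and $f=1$ on $[0,\infty)$. The upper bound is immediate, and the central limit theorem gives the lower bound.

In the first case,

$$\mathbb Ee^{-\theta(Y-q)}=\mathbb E'e^{-g(2Y-1)}<1,$$

because the middle expression is strictly convex in $g$ and equals one at $g=0$ and $g=z_*$. The left side is below one only for $0<\theta<\eta$. Hence $f$ decays exponentially in both directions.

We now use the lattice local limit theorem (Durrett, 2019, Chapter 3). Let $V_a$ be a sum of $a$ centered i.i.d. lattice variables with maximal span $h$ and variance $\varsigma^2\in(0,\infty)$. Then $\sqrt a\,P(V_a=x)/h$ differs from the $N(0,\varsigma^2)$ density at $x/\sqrt a$ by $o(1)$, uniformly over the lattice of $V_a$.

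So all atoms of $W_{T_a}$ have mass $O((1+a)^{-1/2})$. Summing $f$ over the lattice gives the upper bound, uniformly in $y$. The atom nearest a fixed $y$ has mass of order $a^{-1/2}$, which gives the lower bound. ∎

### D.3 The sharp remainder

*Proof of Theorem 4.* When $D_E=j$, we have $\zeta(X_n)=z_j$, where $z_j=(\lambda b-j/2)/\chi$. In particular $z_{1-d}=z_*$. For $j\ge1-d$, we claim that actionability implies $W_m\le y_j$, where

$$y_j=\begin{cases}(\chi/c)\,z_j,&z_j\ge0,\\ -(q-\tfrac12)(\chi/c)\,|z_j|e^{|z_j|},&z_j<0.\end{cases}$$

The first line follows from (3) and $\sigma(z_j)\le q$. For the second, $K_S\ge0$ in (3) forces $m\ge(\chi/c)|z_j|e^{|z_j|}$, and (3) also gives $W_m\le-(q-\frac12)m$. This proves the claim. Note that $y_j/j\to-\infty$, and that for $j=1-d$ actionability is equivalent to $W_m\le y_{1-d}$.

For an integer $i$, put $a_i=\max\{0,\lceil(L-\delta_Ei)/\delta_S\rceil\}$.

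*Lower bound.* Ask $E$ until $D_E=1-d$, which happens with probability $\rho^{d-1}$. Ask $S$ for $m$ rounds, deploying if possible. Then resume the baseline policy, which succeeds with conditional probability at least $\rho$. Letting $m\to\infty$ and using Lemma 2,

$$P_\alpha^\star-\rho^d\ge\rho^{d-1}(1-\rho)\,R(a_{1-d},y_{1-d})\gtrsim\alpha^\gamma L^{-\beta}.$$

*Upper bound.* Consider a success on $\mathcal E^c$. Let $j\ge1-d$ be the value of $D_E$ at deployment. Let $i$ be the larger of $j$ and the value of $D_E$ at certification.

The $E$ stream visits $i$ and then, at the same or a later index, visits $j$. For fixed $i$ and $j$, this has probability at most $\rho^{i-j}$. The $S$ stream has reached level $a_i$ by certification, and has $W\le y_j$ at deployment. These two stream events are independent and do not involve the policy. By (8),

$$P_\alpha^\star-\rho^d\le\sum_{j\ge1-d}\ \sum_{i\ge j}e^{-\delta_E(i-j)}R(a_i,y_j).$$

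We have $e^{-ga_i}\le\alpha^\gamma e^{\gamma\delta_Ei}$ and $L\lesssim(1+a_i)(1+|i|)$. Lemma 2 bounds the double sum by a constant times

$$\alpha^\gamma L^{-\beta}\sum_{j\ge1-d}e^{\delta_Ej+\theta y_j}\sum_{i\ge1-d}(1+|i|)\,e^{-(1-\gamma)\delta_Ei}.$$

The first series converges because $y_j/j\to-\infty$. The second converges because $\gamma<1$. ∎

### D.4 General thresholds

*Proof of Theorem 5.* Write $\Phi=\Phi(L)$. Since $0<\phi_n\le1$, we have $\Phi\le L$ and $\Phi\to\infty$.

*Upper bound on the remainder.* Put $c_1=(\chi/c)|\delta_S-cu|$. Choose $\nu\in(0,1]$ with $p_S-\sigma(\zeta(x))\ge\nu\min\{x,1\}$ for all $x>0$. When $X_n>0$, inequality (3) implies

$$K_S(m)-p_Sm\le c_1-\nu m\min\{X_n,1\},\qquad m\ge X_n/c-c_1.\tag{9}$$

For $0<y\le1$, Hoeffding's lemma makes $\exp\{-4y(K_S(m)-p_Sm)-2y^2m\}$ a supermartingale. Ville's inequality gives

$$P\big(\exists m\ge m_0:K_S(m)-p_Sm\le c_1-ym\big)\le e^{4c_1-2y^2m_0}.\tag{10}$$

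Let $\delta=\max\{1,\delta_E,\delta_S\}$ and $N=\Phi/(2\delta)$. A success on $\mathcal E^c$ occurs at counts $(n,m)$ that satisfy $n+m\ge L/\delta$ and (9).

If $n<N$, then $m\ge L/(2\delta)$ and $L\phi_n^2\ge\Phi-n\ge\Phi/2$. Also $\min\{X_n,1\}\ge\phi_n$. Apply (10) with $y=\nu\sqrt{\Phi/(2L)}$. All these successes together have probability at most $e^{4c_1-\nu^2\Phi/(2\delta)}$.

For $n\ge N$, put $\mu=(p_E-p_u)/2>0$. By Hoeffding's inequality and a union bound, $X_n\ge\mu N$ for all $n\ge N$, outside an event of probability $O(e^{-2\mu^2N})$. For small $\alpha$ we have $\mu N\ge1$. Then (9) and (10), with $y=\nu$ and $m_0=\mu N/c-c_1$, bound the remaining successes by $O(e^{-2\nu^2\mu N/c})$.

By (8), $\log(1/(P_\alpha^\star-\psi))\gtrsim\Phi$.

*Lower bound on the remainder.* Define a deterministic word of $E$ labels: the next label is zero if the current value of $X$ exceeds $p_u$, and one otherwise. Along this word $X$ stays positive. It enters $(0,1]$ at some fixed index $n_0$ and never leaves. So $X_n=\phi_n$ for all $n\ge n_0$. The first $n$ labels match the word with probability at least $(1-p_E)^n$.

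There is an $n\ge n_0$ with $n+L\phi_n^2\lesssim\Phi$. Indeed, if a minimizer in $\Phi$ is below $n_0$, then $\Phi\gtrsim L$ and we may take $n=n_0$. Fix such an $n$.

Put $\zeta=\zeta(\phi_n)\in[\delta_S-1/\chi,\delta_S)$. The intercept in (3) is then bounded, and the slope is bounded away from zero. Since $n\lesssim L$, there is a constant $\kappa_1$ such that $D_S\ge\kappa_1L$ ensures certification.

We construct a length $m$ and an event $G$ of the first $m$ answers to $S$. On $G$, after the word, advice is certified and actionable at counts $(n,m)$, and

$$P(G)\ge e^{-O(1+L\phi_n^2)}.\tag{11}$$

If $\zeta<\delta_S/2$, then $\phi_n>\chi\delta_S/2$. Let $G$ prescribe $\lceil\kappa_1L\rceil$ ones followed by $\lceil\kappa_2L\rceil$ zeros. The ones complete certification. For a large constant $\kappa_2$, inequality (3) holds after the zeros. The probability is $e^{-O(L)}$, which gives (11).

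If $\zeta\ge\delta_S/2$, take $m=\lceil\kappa_3L\rceil$ and

$$G=\{-2\sqrt m\le K_S(m)-m\sigma(\zeta)\le-\sqrt m\}.$$

For a large constant $\kappa_3$ and small $\alpha$, this event gives both $D_S(m)\ge\kappa_1L$ and (3). Under bias $\sigma(\zeta)$ its probability is bounded below, by the Berry–Esseen theorem, uniformly for $\zeta\in[\delta_S/2,\delta_S]$. On $G$, the density of the true law with respect to that law is at least

$$\exp\{-m\,\mathrm{kl}(\sigma(\zeta),p_S)-2\sqrt m\,(\delta_S-\zeta)\}.$$

Since $\mathrm{kl}(\sigma(\zeta),p_S)\le(\delta_S-\zeta)^2/8$ and $\delta_S-\zeta=\phi_n/\chi$, we obtain (11).

Now modify the baseline policy. If the first $n$ answers to $E$ match the word, insert $m$ queries to $S$, deploy if possible, and otherwise resume. This policy succeeds almost surely on $\mathcal E$. It also succeeds on the intersection of three independent events:

- the first $n$ answers to $E$ match the word;
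- $G$ occurs;
- the rest of the $E$ stream has $X_{n'}-X_n\ge0$ for all $n'\ge n$.

The third event has a fixed positive probability, because $X$ has positive drift. The intersection is disjoint from $\mathcal E$. Therefore

$$P_\alpha^\star-\psi\ge e^{-O(1+n+L\phi_n^2)}\ge e^{-O(\Phi)}.\qquad∎$$

*Proof of Corollary 2.* (a) If $p_u$ is rational, then $\phi_n$ is periodic and positive, so $\Phi\asymp L$. If $p_u$ is irrational, its multiples are dense modulo one. Then $\inf_n\phi_n=0$, so $\Phi=o(L)$. Apply Theorem 5.

(b) The map $(u,b)\mapsto(p_u,C)$ is a diffeomorphism onto its image. It therefore suffices to take $(p_u,C)$ uniform modulo one. The $\phi_n$ are then uniform and pairwise independent. Put $\phi_N^*=\min_{n\le N}\phi_n$, and fix $0<\eta<1$.

By the Borel–Cantelli lemma, $\phi_n\ge n^{-1-\eta}$ for all large $n$. Chebyshev's inequality, applied to the number of indices $1\le n\le N$ with $\phi_n\le N^{-1+\eta}$, gives

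$$P(\phi_N^*>N^{-1+\eta})\le N^{-\eta}.$$

This is summable along powers of two. Since $\phi_N^*$ is monotone and $\eta$ is arbitrary, $\phi_N^*=N^{-1+o(1)}$ almost surely. Hence

$$\Phi(L)=\min_N\{N+L(\phi_N^*)^2\}=L^{1/3+o(1)}.$$

(c) Choose $1<L_n\to\infty$ with $\omega(e^{-L_n})\le e^{-n^2}$. The set of $C$ with $\phi_n<L_n^{-1/2}$ is a union of open intervals whose right endpoints form $\mathbb Z-p_un$. For every $N$, the union of these sets over $n\ge N$ is open and dense. Since $C$ is a nonconstant affine function of $b$, a residual set of $b$ has $\Phi(L_n)\le n+1$ for infinitely many $n$. At the corresponding levels $\alpha=e^{-L_n}$, Theorem 5 gives $P_\alpha^\star-\psi\ge e^{-O(n)}$. The ratio to $\omega(\alpha)$ therefore diverges along these levels. ∎
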